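# Data Trading without Rollover: The Value of Staggered Billing Dates in Large Balanced Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile Network Operators (MNOs) soften monthly data caps in two ways. A *data trading market* moves unused data between users, and a *rollover mechanism* moves it between months. We ask whether a market without rollover can produce time-flexibility by itself when users have different billing dates. We consider $N$ copies of a group of users whose caps add up to their mean monthly demand. Daily demands are independent, stationary, positive and nonconstant, with finite fourth moments. The price spread is fixed, trades settle against the current day's demand, and purchased data expires with the buyer's cycle. We determine, up to a factor $1+o(1)$, the users' least long-run payment in excess of the unavoidable trading fees, over all billing calendars and all trading policies. It is given by a water-filling formula and is attained by spreading the dates evenly. This excess is $o(\sqrt N)$, against $\Omega(\sqrt N)$ with a common date. It converges to an explicit constant if some trades can be foreseen with certainty. For truncated normal demands and months of $K\ge3$ days it is $\Theta(N^{1/(K+1)})$, against $\Theta(N)$. We also exhibit markets in which staggered dates without rollover are strictly cheaper than a common date with rollover.

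## I. Introduction

### A. Background and Motivation

A capped data plan wastes data in light months and incurs overage fees in heavy ones. Wang, Gao, Huang and Shou [1] studied two remedies together: the *user-flexibility* of a trading market and the *time-flexibility* of rollover. In their model all billing cycles end on the same day, and purchased data cannot roll over. Rollover is then the only way for data to cross the end of a month.

This changes when billing dates differ. Suppose that a seller's cycle ends on the 15th and a buyer's on the 30th. Data sold on the 14th survives until the 30th. A purchase on the 25th draws on a cap that runs into the next month. By timing trades that they would make anyway, the two users can save and borrow.

This method has limits. Every trade pays the MNO's spread, and a user who trades early may have to reverse the trade once his demand is known. These limits lead to two questions.

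**Question 1.** *How much time-flexibility does a trading market generate by itself, and which billing dates generate the most?*

**Question 2.** *Can it outperform the rollover mechanism?*

### B. Key Results and Contributions

We work in a large market with a fixed spread, independent demands, and total caps equal to total mean demand (Assumption 1). We measure the users' minimum total payment beyond the fees that no calendar can avoid, and call it the *excess payment*.

- *Storage Curve:* We summarize the market by one convex function, defined by a one-month problem. Its zero set is an interval of explicit length $\kappa$, the amount of data that can be stored for free (Theorem 1).
- *Optimal Billing Calendar:* We find the exact asymptotics of the minimum excess payment. Evenly spread dates attain it, and a common date is worse by an unbounded factor (Theorem 2).
- *Impact of Predictability:* The minimum excess of the whole market stays bounded exactly when $\kappa>0$. For the truncated normal demands used in [1], it has order $N^{1/(K+1)}$ (Corollaries 1 and 2).
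- *Comparison with Rollover:* Free storage is at most $\frac32(1-\frac1K)$ months of caps, and this bound is sharp. If it exceeds one month, and each user is always a buyer or always a seller, then staggering beats rollover on a common date (Theorem 3).

### C. Related Literature

Table I lists the closest work.

**Table I: Related literature.**

| Reference | Trading | Rollover or banking | Staggered dates | Sharp large-market cost |
|---|:-:|:-:|:-:|:-:|
| [2], [3] | ✓ | × | × | × |
| [4] | × | ✓ | × | × |
| [1] | ✓ | ✓ | × | × |
| [6] | ✓ | × | ✓ | × |
| [7] | ✓ | ✓ | ✓ | × |
| **This paper** | ✓ | benchmark | ✓ | ✓ |

Data trading is studied in [2], [3], rollover in [4], and their combination in [1]. A commented-out footnote in the arXiv source of [1] notes that billing dates are unsynchronized in Hong Kong and synchronized in mainland China. It refers to a technical report, which we have not seen, for a discussion of the differences.

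The idea that overlapping cycles can replace banking comes from emission markets. Carlson and Sholtz [5] advocated staggered permits, and Holland and Moore [6] characterized the competitive equilibrium with two overlapping cycles. Borri *et al.* [7] find in a calibrated model that staggered deadlines lower the price premium for bankable allowances. The underlying chain structure recalls process flexibility [8].

Our water-filling equation is the classical optimality condition for a Brownian inventory with convex holding cost [9], [10]. Our policy divides users into two groups with different tasks, as Hong *et al.* [11] do for restless bandits. In that finite-state setting, their total optimality gaps are exponentially small under nondegeneracy and stability conditions, and can be $\Omega(\sqrt N)$ without them.

What is new here is the identification of the holding cost that a trading market creates, and the proof that the resulting formula is asymptotically exact over all calendars and policies.

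Section II presents the model. Section III studies one billing cycle, and Section IV studies the calendar. Section V gives an example and Section VI concludes. The theorems and corollaries are proved in the appendices.

## II. System Model

### A. Wireless Data Services

*1) Users and Data Plans:* A month has $K$ slots (days). A *community* is a finite set $\mathcal I$ of users. User $i$ has cap $Q_i>0$. His daily demand has mean $\mu_i$, variance $\sigma_i^2$, essential infimum $\underline x_i$ and essential supremum $\overline x_i\le\infty$. Put
$$Q=\sum_i Q_i,\qquad \sigma^2=K\sum_i\sigma_i^2 .$$
The market consists of $N$ copies of the community. Limits are taken as $N\to\infty$ through multiples of $K$, with all other parameters fixed.

*2) Billing Calendar:* A *calendar* assigns each user a date in $\{1,\dots,K\}$, at which his demand and his first $K$-slot cycle begin. In the *synchronized* calendar all dates are equal. In the *even* calendar each date is given to $N/K$ communities.

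*3) Data Trading Market:* Buyers pay $s$ more per unit than sellers receive. The overage fee is $\pi$ per unit, and we write $c=\pi-s$. As in [1], purchased data joins the buyer's balance and can be resold. It expires at the end of the buyer's cycle. There is no rollover unless stated.

**Assumption 1** (in force throughout). We have $K\ge3$ and $0<s<\pi$. Demands are independent across users and slots, and identically distributed over time for each user. They are almost surely positive, are nonconstant, and have finite fourth moments. The market is *balanced*: $Q=K\sum_i\mu_i$.

### B. Mobile Users' Decisions

Each slot $t$ has three steps.

- **Review:** Users who begin a cycle receive their caps, and the slot's demands are revealed. A user's *position* is his balance minus his demand.
- **Trade:** Users buy and sell. Total purchases and total sales both equal $V_t$. Nobody sells more than the positive part of his position.
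- **Settle:** Negative positions are charged as overage, with total $G_t$. Balances of cycles that end now expire, with total $W_t$. The total remaining balance is $H_t$.

Transfers between users cancel, so together they pay the MNO $sV_t+\pi G_t$.

**Problem 1** (Users' Trading Problem). Given a calendar, minimize
$$\limsup_{M\to\infty}\frac1M\,\mathbb E\sum_{t\le KM}(sV_t+\pi G_t)$$
over all trading policies that do not use future demands. Denote the infimum by $C_N$.

This formulation differs from [1] in four ways. The spread is fixed, payments are not discounted, trades settle against the slot's realized demand, and users are coordinated. Remark 1 addresses individual incentives.

For one cycle of user $i$, let $x_1,\dots,x_K$ be the demands. Write $X_k=x_1+\dots+x_k$ and $S_k=X_K-X_k$, suppressing the index $i$. Define the *excess payment* $\Delta_N$ by
$$\Delta_N=C_N-sNv,\qquad v=\sum_i\mathbb E(X_K-Q_i)^+ .$$
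The term $sNv$ is unavoidable, because each unit consumed beyond a cap costs at least $s$.

## III. Users' Trading Policy

### A. Plans and Churn

A *plan* for user $i$ is an integrable sequence of end-of-slot balances
$$z_0=Q_i,\qquad z_1,\dots,z_{K-1}\ge0,\qquad z_K=0,$$
such that $(x_j,z_j)_{j\le k}$ is independent of $(x_j)_{j>k}$ for each $k$. His cumulative net acquisition is $y_k=z_k+X_k-Q_i$. Overage counts as acquisition and expiry as disposal. Thus $y_0=0$ and $y_K=X_K-Q_i$ under every plan.

The *churn* of a plan is the amount acquired unnecessarily:
$$\rho=\sum_{k=1}^K(y_k-y_{k-1})^+-y_K^+=\frac12\Big(\sum_{k=1}^K|y_k-y_{k-1}|-|y_K|\Big).$$
Since $sV_t+\pi G_t=s(V_t+G_t)+cG_t$, every policy satisfies, in long-run expected monthly averages,
$$\text{excess payment}\ \ge\ s\cdot\text{churn}+c\cdot\text{overage}.\tag{1}$$
Equality holds if no user both acquires and disposes of data in the same slot.

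The *passive plan* has $z_k^0=(Q_i-X_k)^+$ for $k<K$. It acquires data only when the balance runs out and disposes of data only in the last slot. It has no churn.

### B. Storage Curve

A *profile* consists of one plan for each $i\in\mathcal I$. Its *stock* $w$ and its churn $r$ are
$$w=\frac1K\sum_i\sum_{k=1}^{K-1}\mathbb E(z_k-z_k^0),\qquad r=\sum_i\mathbb E\rho .$$
The *storage curve* $h(w)$ is the infimum of $r$ over profiles with stock $w$. It is $+\infty$ for $w<-w_0$, where $w_0=\frac1K\sum_i\sum_{k=1}^{K-1}\mathbb Ez_k^0$.

**Theorem 1** (Storage Curve). *The function $h$ has the following properties.*

1. *It is finite, convex and continuous on $[-w_0,\infty)$, with $h(0)=0$ and $h(w)\to\infty$ as $w\to\infty$.*
2. *We have $h(w)=o(|w|)$ as $w\to0$ from at least one side.*
3. *Its zero set is an interval of length*
$$\kappa=\frac1K\sum_i\sum_{k=1}^{K-1}\mathbb E\,\operatorname{dist}\Big(z_k^0,\ \big[(K-k)\underline x_i,\ (K-k)\overline x_i\big]\Big).\tag{2}$$

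The interval in (2) resembles the target interval of [1]. A user can buy up to his smallest possible remaining demand, or sell down to his largest, and never reverse the trade. The gap between these two behaviors is free storage. Property 2 says that storage is free to first order in at least one direction, even when $\kappa=0$.

## IV. MNO's Billing Calendar

### A. Optimal Calendar

Let $\gamma_N>0$ be the unique solution of
$$\int_{\mathbb R}\big(\gamma_N-s\,h(w)\big)^+\,dw=\frac{(\pi-s)\sigma^2}{2N}.\tag{3}$$
In words, $\gamma_N$ is the level reached when the volume on the right is poured into the curve $sh$.

**Theorem 2** (Optimal Calendar). *Under Assumption 1, as $N\to\infty$:*

1. *Uniformly over all calendars, $\Delta_N\ge(1-o(1))N\gamma_N$.*
2. *The even calendar has $\Delta_N^{\rm Even}=(1+o(1))N\gamma_N=o(\sqrt N)$.*
3. *The synchronized calendar has $\Delta_N^{\rm Sync}=\Omega(\sqrt N)$.*

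With a common date, each month's aggregate imbalance is lost, and it has order $\sqrt N$. With even dates, the market carries the imbalance forward by making trades earlier or later. Overage and expiry then occur essentially only when the stock reaches an edge of the filled region in (3).

**Corollary 1.** *If $\kappa>0$, then*
$$\Delta_N^{\rm Even}\to\frac{(\pi-s)\sigma^2}{2\kappa}.$$
*If $\kappa=0$, then $\Delta_N\to\infty$ for every choice of calendars.*

A driftless Brownian inventory of variance $N\sigma^2$, confined to an interval of length $N\kappa$, runs short at rate $\sigma^2/(2\kappa)$ [9]. So when $\kappa>0$, the market behaves like one shared rollover account holding $\kappa/Q$ months of caps. The size of this account does not depend on the spread.

**Corollary 2.** *Suppose that every user's daily demand $x$ is unbounded and satisfies $\mathbb P(x\le d)=\Theta(d)$ as $d\downarrow0$, as for a normal law truncated at zero. Then*
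$$\Delta_N^{\rm Even}=\Theta\big(N^{1/(K+1)}\big),\qquad \Delta_N^{\rm Sync}=\Theta(N).$$

Here staggering saves a constant amount per user. The implied constants depend on rare events, so the exponents describe the limit and need not be visible at moderate $N$.

**Remark 1** (Incentives). Fix constant prices $0\le p^s<p^b\le\pi$ with $p^b-p^s=s$. Whatever he does, a user pays at least $p^by_K^+-p^s(-y_K)^+$ per cycle. In expectation these bounds add up to $sNv$ per month. Hence the monthly gains from unilateral deviations, summed over all users, are at most the policy's excess payment. For our policy this is $o(N^{-1/2})$ per user.

**Remark 2** (Balance). The balanced case is the difficult one. If $Q\ne K\sum_i\mu_i$, then (1) gives $C_N\ge sNv+cN(K\sum_i\mu_i-Q)^+$. Under passive plans on the even calendar, each slot's overage is the positive part of a sum of independent terms with mean $N(K\sum_i\mu_i-Q)/K$. A fourth-moment bound shows that this policy meets the lower bound to within $O(1/N)$.

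### B. Comparison with Rollover Mechanism

Let $\Delta_N^{\rm Roll}$ be the minimum payment, minus $sNv$, on the synchronized calendar with rollover. We allow any rule under which a user carries at most his own cap into the next month. This includes the rule of [1].

Call user $i$ *light* if $K\overline x_i\le Q_i$ and *heavy* if $K\underline x_i\ge Q_i$.

**Theorem 3** (Staggering versus Rollover). *We always have $\kappa\le\frac32(1-\frac1K)Q$, and the constant is best possible. If every user is light or heavy, then:*

1. *$\liminf_N\Delta_N^{\rm Roll}\ge(\pi-s)\sigma^2/(2Q)$. Hence $\kappa>Q$ implies $\Delta_N^{\rm Even}<\Delta_N^{\rm Roll}$ for all large $N$.*
2. *If each daily demand also lies in $[(1-\epsilon)\mu_i,(1+\epsilon)\mu_i]$, then*
$$\Big(1-\frac1K\Big)\frac{3v-\epsilon Q}{2}\le\kappa\le\Big(1-\frac1K\Big)2v .$$

Part 2 gives an exchange rate between the two flexibilities. When users are light or heavy, demand is predictable and $K$ is large, each gigabyte traded per month provides about 1.5 to 2 gigabytes of shared rollover.

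## V. Numerical Example

Take $K=30$, with $\pi=30$ and $s=5$ HKD/GB, values used in the simulations of [1]. A community has ten users with 3 GB caps. Nine use 0.01 GB per day on average and one uses 0.91 GB. Each daily demand is uniform within 20% of its mean.

Then $Q=30$, $v=24.3$ and $\sigma^2\approx0.332$. Theorem 3 gives $\kappa\ge32.3>Q$, and (2) gives $\kappa\approx33.7$. The unavoidable fees are $121.5N$ HKD per month. The asymptotic excess payments of the whole market are as follows.

| Arrangement | Excess payment (HKD per month) |
|---|---|
| Common date, no rollover | at least $5.7\sqrt N$ |
| Common date, rollover | at least $0.138$ |
| Even dates, no rollover | about $0.123$ |

In this market, moving the billing dates alone reduces the excess to a constant, and that constant is below the lower bound for rollover on a common date.

## VI. Conclusion

In a large balanced market with a fixed spread and independent demands, staggered billing dates turn user-flexibility into time-flexibility. Equation (3) measures the conversion, and even dates are asymptotically optimal for the users.

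Our comparison with rollover covers light and heavy users. For other users rollover can also reduce the leading term $sNv$, which staggering cannot. Correlated demand and daily re-optimization of the spread are not covered.

## Appendix A: Proof of Theorem 1

Since $y_0=0$, we have $\rho\ge y_k-y_K^+$ and $\rho\ge-y_k-(-y_K)^+$. Together with $z_k\ge0$, this gives, for $1\le k<K$,
$$\min(z_k^0,S_k)-\rho\ \le\ z_k\ \le\ \max(z_k^0,S_k)+\rho.\tag{4}$$
Note that $S_k$ is independent of $(z_k,z_k^0)$.

*Property 1.* Churn is convex in the balances. Replacing each $z_k$ by its conditional expectation given the user's demands yields a function of $x_1,\dots,x_k$. This preserves the stock and does not increase the expected churn. Such plans form a convex set, so $h$ is convex.

Plans with constant $z_1=\dots=z_{K-1}$ show that $h$ is finite on $[-w_0,\infty)$. Continuity at $-w_0$ follows from $|\rho(z)-\rho(z')|\le\sum_k|z_k-z'_k|$. The passive profile gives $h(0)=0$, and (4) gives $h(w)\to\infty$.

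*Property 2.* We change the passive plan of one user in slot $K-1$ only.

Suppose $(K-1)\overline x_i+\underline x_i>Q_i$. Then the event $\{X_{K-1}+\underline x_i>Q_i\}$ has positive probability. Raise $z_{K-1}$ by $d$ on it. The churn there is $(d-\min(x_K,X_K-Q_i))^+$, and the minimum is almost surely positive. So the expected churn is $o(d)$, while the stock is proportional to $d$.

Otherwise, $K\ge3$ and $\underline x_i<\overline x_i$ imply $(K-1)\underline x_i+\overline x_i<Q_i$. For small $d>0$, the event $\{X_{K-1}+\overline x_i+d\le Q_i\}$ has positive probability. Lowering $z_{K-1}$ by $d$ on it causes no churn. So $h$ vanishes on an interval to the left of $0$.

*Property 3.* For $1\le k<K$ define
$$z_k^{\rm hi}=\max\big(z_k^0,(K-k)\underline x_i\big),\qquad z_k^{\rm lo}=\min\big(z_k^0,(K-k)\overline x_i\big).$$
If $y_K\ge0$, then $z^{\rm lo}$ is passive, and $z^{\rm hi}$ has $y_k=(X_k+(K-k)\underline x_i-Q_i)^+$, which increases to $y_K$. If $y_K<0$, then $z^{\rm hi}$ is passive, and $z^{\rm lo}$ has $y_k=-(Q_i-X_k-(K-k)\overline x_i)^+$, which decreases to $y_K$. So neither profile has churn. Their stocks differ by $\kappa$, and $h$ vanishes between them.

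Conversely, fix $\eta>0$. The events $\{S_k\le(K-k)\underline x_i+\eta\}$ and $\{S_k\ge\min((K-k)\overline x_i,Q_i)-\eta\}$ have probabilities at least some $p_\eta>0$. By (4) and independence, every plan satisfies
$$\mathbb E(z_k-z_k^{\rm hi})^+\le\eta+\mathbb E\rho/p_\eta,\qquad \mathbb E(z_k^{\rm lo}-z_k)^+\le\eta+\mathbb E\rho/p_\eta .$$
Let the churn tend to zero, and then let $\eta\to0$. Every zero of $h$ therefore lies between the two stocks. ∎

## Appendix B: Tools for Theorem 2

Write $\gamma=\gamma_N$, $g=(\gamma-sh)^+$, $[a,b]=\{sh\le\gamma\}$ and $L=b-a$. Clearly $\gamma\to0$, and $L$ is bounded. On $[a,b]$ the function $g$ is concave with maximum $g(0)=\gamma$, so
$$\frac{\gamma L}2\le\int g=\frac{c\sigma^2}{2N}\le\gamma L .$$
Property 2 of Theorem 1 gives $L/\gamma\to\infty$. Therefore
$$N\gamma=\Theta(1/L),\qquad\gamma=o(L),\qquad NL^2\to\infty,\qquad N\gamma=o(\sqrt N).\tag{5}$$

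**Lemma 1.** *A profile with churn $r$ satisfies $\frac1K\sum_{i,k}\mathbb E|z_k-z_k^0|\le L(1+sr/\gamma)$.*

*Proof.* The slotwise maximum and minimum of $z$ and $z^0$ are plans. The total variations of the maximum and minimum of two sequences sum to at most those of the two sequences. Hence both new profiles have churn at most $r$.

Let their stocks be $w'\ge0\ge w''$, and put $\lambda=(1+sr/\gamma)^{-1}$. Convexity gives $sh(\lambda w')\le\lambda sr\le\gamma$, and likewise for $w''$. So $\lambda(w'-w'')\le L$, which is the claim. ∎

**Lemma 2.** *There is a constant $T$ such that capping all balances of a profile at $T$ does not increase its churn $r$ and lowers its stock by at most $2r$.*

*Proof.* Choose $T\ge\max_iQ_i$ with $\mathbb P(X_K\le T)\ge\frac12$ for every user. Capping replaces $y_k$ by its minimum with the nondecreasing sequence $T+X_k-Q_i$. This fixes $y_0$ and $y_K$ and enlarges no downward step, so churn does not increase. By (4), $(z_k-T)^+\le\rho$ on $\{S_k\le T\}$. Independence gives $\mathbb E(z_k-T)^+\le2\mathbb E\rho$. ∎

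**Lemma 3.** *If each $\alpha_k$ lies between $\alpha_{k-1}$ and $\beta_k$, then*
$$\sum_{k=1}^n(\alpha_k-\alpha_{k-1})^+\le(\beta_0-\alpha_0)^++\sum_{k=1}^n(\beta_k-\beta_{k-1})^+ .$$

*Proof.* Sum over $k$ the relation
$$(\alpha_k-\alpha_{k-1})^++(\beta_k-\alpha_k)^+=(\beta_k-\alpha_{k-1})^+\le(\beta_k-\beta_{k-1})^++(\beta_{k-1}-\alpha_{k-1})^+ .\qquad∎$$

*Potentials.* For a bounded, compactly supported $f\ge0$ with $\int f>0$, put
$$\phi_f(u)=\frac c{\int f}\int(w-u)^+f(w)\,dw .$$
This function is nonnegative and convex, with slope in $[-c,0]$. The slope is $-c$ to the left of the support of $f$ and $0$ to its right. For a centered variable $\zeta$, Taylor's formula gives
$$\mathbb E\phi_f(u+\zeta)-\phi_f(u)=\frac c{\int f}\,\mathbb E\Big[\zeta^2\int_0^1(1-\theta)f(u+\theta\zeta)\,d\theta\Big].\tag{6}$$
Below, $\zeta$ is the market's mean demand minus its actual demand over a fixed number of slots, divided by $\Theta(N)$. Thus $\mathbb E\zeta^4=O(N^{-2})$. By (5), for fixed $\eta>0$,
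$$\mathbb E\big[\zeta^2;\,|\zeta|>\eta L\big]=O(N^{-2}L^{-2})=o(1/N).\tag{7}$$

## Appendix C: Proof of Theorem 2, Parts 1 and 3

Fix $\eta\in(0,1)$ and an integer $J>11/\eta$. Take any calendar and any policy with excess payment $\Delta$. We may assume $\Delta\le N\gamma$. No estimate below depends on the calendar or the policy.

**Step 1: global bounds.** Let month $m$ consist of slots $Km+1,\dots,Km+K$, for $1\le m\le M$. These months are covered by each user's first $M+1$ cycles. Let $R$ be the total churn of those cycles. Let $G$ and $W$ be the overage and expiry in the $M$ months. By the accounting behind (1),
$$s\,\mathbb ER+c\,\mathbb EG\le\Delta M+o(M).\tag{8}$$
The market is balanced and $H_t\ge0$, so $\mathbb EW\le\mathbb EG+o(M)$. Hence $\mathbb E(G+W)\le2N\gamma M/c+o(M)$.

Let $D_m$ be the sum of $|z-z^0|$ over all users and all slots of month $m$, divided by $NK$. Summing Lemma 1 over the $N(M+1)$ profiles and using (8) gives
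$$\sum_m\mathbb ED_m\le2LM+o(M).$$

Cut the months into consecutive *stages* of $J$ months, discarding fewer than $2J$ months at the ends. There are $J$ possible offsets, and a given month is first or last in its stage for at most two of them. We can therefore choose the offset so that $\mathbb E(D_{\rm first}+D_{\rm last})$, averaged over stages, is at most $4L+o(1)$ as $M\to\infty$.

**Step 2: stock follows the initial balance.** Fix a stage. Let $\mathcal F$ be the history before it, and let $H$ be the total balance at that time.

Each user begins $J-1$ cycles in the first $J-1$ months of the stage. These cycles lie within the stage and cover its $J-2$ middle months. Given $\mathcal F$, they form $N(J-1)$ profiles. Let $w$ be their average conditional stock and $R'$ their total churn. Convexity gives
$$\mathbb E[R'\mid\mathcal F]\ge N(J-1)h(w).\tag{9}$$

Let $\bar w$ be the conditional mean of $\frac1N\sum_{\rm users}(z-z^0)$, averaged over the slots of the middle months. Then
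$$|(J-1)w-(J-2)\bar w|\le\mathbb E[D_{\rm first}+D_{\rm last}\mid\mathcal F].$$
The stage average of $\mathbb E|\bar w|$ is at most $2LJ/(J-2)+o(1)\le4L+o(1)$. So the stage average of $\mathbb E|w-\bar w|$ is at most $8L/(J-1)+o(1)$.

The total balance changes only through caps, demand, overage and expiry. The passive balances in the middle months are independent of $\mathcal F$. Hence there is a constant $\beta$, the same for all stages, such that $u=H/N+\beta$ satisfies
$$|\bar w-u|\le\mathbb E[G'+W'\mid\mathcal F]/N,$$
where $G'$ and $W'$ are the overage and expiry of the stage.

Since $\gamma=o(L)$, for large $N$ and then large $M$ the stage average of $\mathbb E|w-u|$ is at most
$$\frac{8L}{J-1}+\frac{2J\gamma}c+o(1)\le\frac{11L}J .$$
Call a stage *good* if $|w-u|\le\eta L$. This event is in $\mathcal F$. By Markov's inequality, the expected fraction of good stages is at least $1-11/(\eta J)$.

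**Step 3: potential.** Let $f(x)=\sup_{|x'-x|\le2\eta L}g(x')$ and $\phi=\phi_f$. Since $g$ is unimodal,
$$\int f=\int g+4\eta L\gamma\le(1+8\eta)\int g .$$
The next stage starts from $u'=u+\zeta+(G'-W')/N$. Here $\zeta$ is centered, independent of $\mathcal F$, and has variance $J\sigma^2/N$. The slope bounds give $\phi(u')\ge\phi(u+\zeta)-cG'/N$.

In a good stage, $f\ge g(w)$ within distance $\eta L$ of $u$. By (3), (6) and (7),
$$\mathbb E[\phi(u+\zeta)\mid\mathcal F]-\phi(u)\ge(1-o(1))\frac{J\,g(w)}{1+8\eta},$$
where $o(1)$ now refers to $N\to\infty$. Combine this with (9) and $sh+g\ge\gamma$. In a good stage we obtain
$$\mathbb E\Big[\frac{sR'+cG'}N+\phi(u')-\phi(u)\,\Big|\,\mathcal F\Big]\ge(1-o(1))\frac{(J-1)\gamma}{1+8\eta}.$$
In any other stage the left side is nonnegative, by Jensen's inequality.

Sum over stages. The potential terms telescope, and they lie in $[0,\phi(\beta)]$ because $H\ge0$. Letting $M\to\infty$ and using (8),
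$$\Delta\ge(1-o(1))\,N\gamma\,\frac{(1-1/J)\big(1-11/(\eta J)\big)}{1+8\eta}.$$
Let $N\to\infty$, then $J\to\infty$, then $\eta\to0$. This proves Part 1.

For Part 3, no data crosses the common billing date. So each month's overage is at least the positive part of total demand minus $NQ$. Its mean is $\Omega(\sqrt N)$ by the central limit theorem, and (1) applies. ∎

## Appendix D: Proof of Theorem 2, Part 2

By Part 1 and (5), it suffices to construct a policy with excess at most $(1+o(1))N\gamma$.

Fix $\eta<1/8$ with $1/\eta$ an integer. Split the communities into $N_1$ *main* ones and $N_2$ *tuning* ones, with $N_2/N\to\eta$ and each group spread evenly over the dates. We give every user a target balance in every slot, and then trade toward the targets. Implied constants may depend on $\eta$, but not on $N$ or $t$.

**Step 1: a family of profiles.** At each grid point $w=a+j\eta L$ of $[a,b]$, choose a profile with stock $w$ and $sr\le sh(w)+\eta\gamma$. Take its plans to depend only on each user's own demands, and cap them by Lemma 2. Interpolate the balances linearly to obtain a profile $\mathcal P(w)$ for every $w\in[a,b]$.

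Let $\bar g$ be the piecewise linear interpolant of $g$ on the grid. Let $r(w)$ be the churn of $\mathcal P(w)$, and let $m_k(w)=\sum_i\mathbb E(z_k-z_k^0)$ under $\mathcal P(w)$. Then
$$s\,r(w)\le(1+\eta)\gamma-\bar g(w),\qquad\frac1K\sum_{k=1}^K m_k(w)=w+O(\gamma).\tag{10}$$
By Lemma 1, $|m_k|\le3KL$ at the grid points. So each $m_k$ is Lipschitz with constant $6K/\eta$.

**Step 2: main targets.** For $t>K$, let $\xi_t$ be $NQ/K$ minus the total demand in slot $t$. These variables are i.i.d. and centered, with variance $N\sigma^2/K$. Put $u_t=0$ for $t\le K$. For $t>K$, let $u_t$ be the point of $[a,b]$ nearest to $u_{t-1}+\xi_t/N_1$, and put
$$\nu_t=(a-u_{t-1}-\xi_t/N_1)^+ .$$

A main community that begins a cycle in slot $t$ uses the balances of $\mathcal P(u_{t-1})$ as its targets for that cycle. Let $Y_t$ be the sum of the main targets in slot $t$.

The communities in their $k$-th slot use $\mathcal P(u_{t-k})$. Given the history up to slot $t-k$, their targets are independent and bounded. So their sum deviates from its conditional mean by $O(\sqrt N)$ in $L^4$ norm. Also $\|u_t-u_{t-k}\|_4=O(N^{-1/2})$. With the Lipschitz bound, (10) and (5), this gives
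$$\|Y_t-N_1(w_0+u_t)\|_4=O(\sqrt N).\tag{11}$$

**Step 3: tuning targets.** For large $N$, one of $\mathcal P(a)$ and $\mathcal P(b)$ has stock of absolute value at least $L/3$. Each tuning user computes the balances $z_k$ of this profile from his own demands. For $k<K$, his target may be any point between $z_k$ and $(z_{k-1}-x_k)^+$. For $k=K$ it is zero.

In terms of net acquisition, such a target lies between $y_{k-1}$ and $y_k$. The targets are therefore successive points on the polygonal path through $y_0,\dots,y_K$. However they are chosen, their churn is at most that of the plan.

Let $\lambda_k$ be the length of the permitted interval. For $k<K$ we have $z_k^0=(z_{k-1}^0-x_k)^+$, and so
$$|z_k-z_k^0|\le\lambda_k+|z_{k-1}-z_{k-1}^0|.$$
Iterating gives $\sum_{i,k}\mathbb E\lambda_k\ge L/3$.

In each slot, the sum of the tuning targets can thus be chosen freely in an interval. Its endpoints are sums of independent bounded variables. Their means do not depend on $t$ and differ by at least $N_2L/(3K)$. Let $e$ be the midpoint of the two means.

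Choose the tuning targets so that the sum $Z_t$ of all targets is as close as possible to
$$Z_t^*=N_1(w_0+u_t)+e .$$
Let $F_t$ be the sum of the absolute deviation in (11) and the absolute deviations of the two endpoints from their means. Then $\|F_t\|_4=O(\sqrt N)$ and $|Z_t-Z_t^*|\le(F_t-N_2L/(6K))^+$. Using $(F-x)^+\le F^4/x^3$ and (5),
$$\mathbb E|Z_t-Z_t^*|=O\big(1/(NL^3)\big)=o(N\gamma).\tag{12}$$

**Step 4: trading.** A user whose position is above his target offers the difference. A user below his target requests the difference. The shorter side of the market is filled, and the longer side is rationed.

Targets are nonnegative and vanish at the end of a cycle. So after settlement each balance lies between the user's position and his target, and nobody both acquires and disposes of data in one slot. Hence (1) is an equality. By Lemma 3, applied to net acquisitions, each user's actual churn is at most the churn of his targets.

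The positions sum to $H_{t-1}+\xi_t$. There are two cases.

- If $Z_t\ge H_{t-1}+\xi_t$, all offers are filled. Then $W_t=0$ and $H_t=H_{t-1}+\xi_t+G_t\le Z_t$.
- Otherwise all requests are filled. Then $G_t=0$ and $H_t=H_{t-1}+\xi_t-W_t\ge Z_t$.

So Lemma 3 applies to $\alpha_t=H_t-\sum_{K<j\le t}\xi_j$ and $\beta_t=Z_t-\sum_{K<j\le t}\xi_j$, with $(\alpha_t-\alpha_{t-1})^+=G_t$. Moreover $(Z_t^*-Z_{t-1}^*-\xi_t)^+=N_1\nu_t$. Up to an initial term that does not grow with the horizon,
$$\sum_tG_t\le N_1\sum_t\nu_t+2\sum_t|Z_t-Z_t^*|.\tag{13}$$

**Step 5: cost.** Let $f(x)=\inf_{|x'-x|\le2\eta L}g(x')$ and $\phi=\phi_f$. The function $f$ is supported in $[a,b]$ and bounded by $\gamma$. Each superlevel interval of $g$ is shortened by at most $4\eta L$, so
$$\int f\ge\int g-4\eta L\gamma\ge(1-8\eta)\int g .$$
If $u\in[a,b]$ and $|x-u|\le\eta L$, then both grid neighbors of $u$ are within $2\eta L$ of $x$. Hence $f(x)\le\bar g(u)$.

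The slopes of $\phi$ outside $[a,b]$ give $\phi(u_t)=\phi(u_{t-1}+\xi_t/N_1)-c\nu_t$. Put $\Lambda=(N/N_1)^2/(1-8\eta)\ge1$. By (3), (6) and (7),
$$\mathbb E\big[c\nu_t+\phi(u_t)-\phi(u_{t-1})\mid u_{t-1}\big]\le\frac\Lambda K\big(\bar g(u_{t-1})+o(\gamma)\big).$$

The main cycles that begin in slot $t$ have conditional expected churn at most $(N_1/K)\,r(u_{t-1})$. Use (10) and $\bar g\le\gamma$, and telescope $\phi$. The main churn cost and the terms $cN_1\nu_t$ together average at most $N_1(\Lambda+\eta+o(1))\gamma$ per month.

The tuning churn costs at most $2N_2\gamma$ per month. With (12) and (13),
$$\Delta_N^{\rm Even}\le(\Lambda+3\eta+o(1))\,N\gamma .$$
Let $N\to\infty$ and then $\eta\to0$. ∎

## Appendix E: Proofs of the Corollaries and Theorem 3

**Corollary 1.** By Theorem 1, $L\to\kappa$ and $\gamma\kappa\le\int g\le\gamma L$. So (3) gives $N\gamma\to c\sigma^2/(2\kappa)$, read as $\infty$ when $\kappa=0$. Apply Theorem 2. ∎

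**Corollary 2.** Let $p=\min_i\mathbb P(x_1>Q_i)>0$. On $\{S_k>Q_i\}$, inequality (4) gives $\rho\ge z_k^0-z_k$. Hence $h(w)\ge p|w|$ for $w<0$.

For user $i$, let $\psi_i(d)=\mathbb E(d-X_{K-1})^+$. This function is convex and nondecreasing. It is $\Theta(d^K)$ as $d\downarrow0$, because $\mathbb P(X_{K-1}\le d)=\Theta(d^{K-1})$.

By (4), $\rho\ge(z_k-z_k^0-S_k)^+$, and $S_k$ is stochastically at most $X_{K-1}$. Independence and Jensen's inequality give $\mathbb E\rho\ge\psi_i(\mathbb E(z_k-z_k^0))$. In a profile with stock $w>0$, some $\mathbb E(z_k-z_k^0)$ is at least $w/|\mathcal I|$. So $h(w)=\Omega(w^K)$ as $w\downarrow0$.

Conversely, let one user take $d$ extra units in slot 1 when $x_1>Q_i$, and afterwards acquire data only when he runs out. The stock is at least $pd/K$ and the expected churn is at most $\psi_i(d)$. Since $h$ is nondecreasing on $[0,\infty)$, we get $h(w)=\Theta(w^K)$ as $w\downarrow0$.

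Therefore $L=\Theta(\gamma^{1/K})$. By (5), $N\gamma=\Theta(N^{1/(K+1)})$.

On the synchronized calendar, the shortfalls in the first slot of a month have expected total $\Theta(N)$. They are met by overage or by sales in that slot. A user who sells $d$ then has churn at least $d$ whenever $x_2>Q_i$. This event is independent of the sale and has probability at least $p$. By (1), $\Delta_N^{\rm Sync}=\Omega(N)$. Never trading gives the matching upper bound. ∎

**Theorem 3.** The formulas in Appendix A give
$$z_k^0-z_k^{\rm lo}\le(-y_K)^+,\qquad z_k^{\rm hi}-z_k^0\le\min\big(y_K^+,(K-k)\mu_i\big).$$
Balance implies $\sum_i\mathbb E(-y_K)^+=v\le Q$. Summing over $i$ and $k$,
$$\kappa\le\Big(1-\frac1K\Big)\big(v+\min(v,Q/2)\big).$$
This proves both upper bounds on $\kappa$.

Now let every user be light or heavy, so that
$$v=\sum_{\rm heavy}(K\mu_i-Q_i)=\sum_{\rm light}(Q_i-K\mu_i).$$

*Part 2.* For a light user, the expected distance in (2) is at least
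$$Q_i-K\mu_i-(K-k)\epsilon\mu_i .$$
For a heavy user $z_k^0\le(1-k/K)Q_i$, so the distance is at least
$$(1-k/K)(K\mu_i-Q_i)-(K-k)\epsilon\mu_i .$$
Summing gives the lower bound on $\kappa$.

For sharpness, take one light and one heavy user. Let $\epsilon$, the light user's demand and the heavy user's cap tend to zero, keeping the market balanced. Then $v/Q\to1$, and so $\kappa/Q\to\frac32(1-\frac1K)$.

*Part 1.* Even with rollover, heavy users must acquire at least their total demand minus their total caps. So purchases and overage together average at least $Nv$ per month. The excess payment is therefore at least $c$ times the average monthly overage.

Let $u\in[0,Q]$ be the data carried into a month, divided by $N$. The next value is $u'=u+\zeta+(G'-W')/N$. Here $G'$ and $W'$ are the month's overage and expiry, and $\zeta$ is centered, independent of $u$, and has variance $\sigma^2/N$.

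Apply (6) with $f$ the indicator of $[-\eta,Q+\eta]$. Since $\mathbb E[\zeta^2;|\zeta|>\eta]=O(N^{-2})$,
$$\mathbb E\big[cG'/N+\phi_f(u')-\phi_f(u)\big]\ge(1-o(1))\frac{c\sigma^2}{2N(Q+2\eta)}.$$
Sum over months, then let $N\to\infty$ and $\eta\to0$. The comparison with the even calendar follows from Corollary 1. ∎
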